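# No Anderson–Rubin Statistic for the Overidentified TSLS Estimand: Semialgebraic Tests Are Similar at No More Than Countably Many Null Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one instrument or constant treatment effects, the Anderson–Rubin and LM statistics have null distributions free of nuisance parameters. This paper asks whether such a statistic exists for the TSLS estimand with two or more instruments and heterogeneous effects. The setting is the Gaussian weak-instrument limit experiment with any positive definite covariance matrix. Call a test *closed-form* if, outside a bounded set, it is nonrandomized with a semialgebraic rejection region. For all but countably many null values, no closed-form test has a constant rejection probability in $(0,1)$, even on a small open part of the null. A nontrivial semialgebraic confidence set has exact coverage for at most finitely many values of the estimand. At every null value, no closed-form test that accepts when the likelihood ratio statistic is small and rejects when it is large is similar. The proof shows that the null hypothesis acts as a mirror on the boundary of any closed-form similar test.

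## 1 Introduction

Let $\delta$ and $\gamma$ be the reduced-form and first-stage coefficients on $d$ instruments with Gram matrix $\Sigma_{ZZ}$. We study tests of
$$\mathcal H_0:\beta=\beta_0\qquad\text{vs.}\qquad\mathcal H_1:\beta\ne\beta_0,\qquad\qquad \beta\equiv\frac{\gamma'\Sigma_{ZZ}\delta}{\gamma'\Sigma_{ZZ}\gamma},$$
where $\beta$ is the two-stage least squares (TSLS) estimand and the instruments may be weak.

Under constant effects, $\delta=\beta\gamma$, this problem has an exact solution. The AR statistic of Anderson and Rubin (1949) and the LM statistic of Kleibergen (2002) and Moreira (2003) are rational functions of the estimated coefficients, and their limiting null distributions are chi-squared. The tests are therefore *similar*: their null rejection probability does not depend on nuisance parameters.

With heterogeneous effects and $d\ge2$, these tests are no longer valid for $\beta$. Vestre (2026) restores validity with the TSLS likelihood ratio (TLR) statistic, under assumptions that give the covariance matrix a Kronecker form. Ding and Yap (2026) allow general heteroskedasticity. Both use statistics that are not pivotal and control size with a Bonferroni step. It is natural to hope that a better statistic would remove the nuisance parameters, as Kleibergen's correction of the score did under constant effects.

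This paper shows that no formula of that kind can succeed. We work in the Gaussian limit experiment with $d\ge2$ and an arbitrary positive definite covariance matrix. We allow every test that, outside a bounded set of samples, rejects on a semialgebraic set. Inside the bounded set the test is unrestricted. No invariance, monotonicity, continuity or power requirement is imposed.

The main result, Theorem NC, is that for all but countably many $\beta_0$, no such test is similar at any level in $(0,1)$. So a semialgebraic statistic cannot have even one nontrivial tail probability that is free of nuisance parameters. This remains true if heterogeneity is known to be small and the first stage is known to be large. For tests of bounded algebraic degree there are only finitely many exceptional $\beta_0$. Exceptions do occur, and we construct one.

The argument is geometric. The null hypothesis is a quadratic cone. Seen from far away, the boundary of a closed-form similar test must contain this cone. We prove that this limiting boundary is also closed under a reflection in the cone (Theorem MP). In a suitable plane the cone consists of two lines, which act like the mirrors of a kaleidoscope. Unless their angle is a rational multiple of $\pi$, they produce infinitely many images, and no polynomial can vanish on all of them. In Vestre's setting the cosine of this angle is his endogeneity parameter $\varrho$.

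The result has two limits. It concerns exact similarity, and departures from similarity may be numerically small. It also does not cover critical value functions that remain non-algebraic at arbitrarily large samples. For those we give only a necessary condition, Proposition NR.

**Literature.** The closest precedent is Linnik (1968), who showed that similar tests in the Behrens–Fisher problem cannot have sufficiently regular boundaries. His results concern invariant tests, described by curves in a plane. Ours covers all semialgebraic regions in dimension $2d$. In the other direction, Wijsman (1958) constructs randomized similar tests for polynomial hypotheses in exponential families, and McCormack (2025) characterizes when randomized unbiased tests exist in multinomial models. Bei and Navjeevan (2026) rule out regular estimators of a quadratic form of a normal mean and, under a regularity condition, quantile-unbiased ones. Those results do not exclude a pivot for a given null value. For the mediation hypothesis, van Garderen and van Giersbergen (2020) and Miles and Chambaz (2021) build exact tests from grids of normal quantiles. Our exceptional example adapts their idea.

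That singularities must cancel at mirror points is an idea from the study of spherical means (Agranovsky and Quinto, 1996). There, every spherical mean about each centre vanishes. Similarity gives only one Gaussian average per centre, and Wijsman's tests show that this alone forces no symmetry. We close the gap with a Borel transform argument, in the tradition of the saddle-point analysis of Pham (1983), and with a sign restriction that holds for nonrandomized tests.

**Roadmap.** Section 2 defines the experiment and the class of tests. Section 3 develops the mirror principle. Section 4 states the impossibility results and the exception, and Section 5 concludes. Proofs are in the Appendix.

## 2 Set-up and Notation

**Limit experiment.** Throughout, $d\ge2$, $p\equiv2d$ and $\alpha\in(0,1)$. We observe $\hat\tau\sim N(\tau,\Sigma)$, where $\tau=(\delta',\gamma')'$ and $\Sigma$, $\Sigma_{ZZ}$ are known and positive definite. This is the limit experiment under the asymptotics of Staiger and Stock (1997). By the continuous mapping theorem, it gives the limiting rejection probability of any almost everywhere continuous test that plugs in consistent estimates of the two matrices.

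For $\gamma\ne0$, the null is $\tau'\Gamma(\beta_0)\tau=0$, where
$$\Gamma(\beta_0)\equiv\begin{bmatrix}0&\Sigma_{ZZ}\\ \Sigma_{ZZ}&-2\beta_0\Sigma_{ZZ}\end{bmatrix}.$$

**Eigenvalue representation.** We use the coordinates of Vestre (2026). The matrix $\Lambda(\beta_0)\equiv\Sigma^{1/2}\Gamma(\beta_0)\Sigma^{1/2}$ has eigenvalues
$$\kappa_1\ge\dots\ge\kappa_d>0>\kappa_{d+1}\ge\dots\ge\kappa_p.$$
Let $K$ be the diagonal matrix of these eigenvalues. After a linear change of variables, we observe $Q\sim N(q,I_p)$, and the null is an open dense subset of the cone
$$\mathcal N\equiv\{q:q'Kq=0\}.$$
Write $\mathrm{LR}\equiv\operatorname{dist}(Q,\mathcal N)^2$, which is $d$ times the TLR statistic. Define $\varrho$ and $\vartheta\in(0,\pi)$ by
$$\varrho\equiv\frac{\kappa_d+\kappa_{d+1}}{\kappa_d-\kappa_{d+1}}\equiv\cos\vartheta .$$

*Eigenvalue homogeneity* means that $\kappa_1=\kappa_d$ and $\kappa_{d+1}=\kappa_p$. It holds under Vestre's assumptions, and $\varrho$ is then his endogeneity parameter. We impose it only where stated.

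**Closed-form tests.** A test is a measurable map $\phi:\mathbb R^p\to[0,1]$.

**Definition CF (Closed Form).** A test is *closed-form of degree at most $D$* if there are a nonzero polynomial $P$ of degree at most $D$, and a union $R$ of connected components of $\{P\ne0\}$, such that $\phi=\mathbf 1_R$ almost everywhere outside some bounded set.

Every semialgebraic rejection region qualifies, for some $D$. By the Tarski–Seidenberg theorem, this covers every rule built from finitely many arithmetic operations, roots, comparisons, eigenvalues and constrained minimizations. The Wald, AR, LM, CLR, TLR and first-stage F statistics are all semialgebraic. Constants may depend on $(\Sigma,\Sigma_{ZZ},\beta_0,\alpha)$ in any way.

The definition also covers tests that are designed numerically on a bounded region and switch to such a formula outside it, in the spirit of Elliott, Müller and Watson (2015).

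**Similarity.** We call $\phi$ *similar* if $\mathbb E_q\phi=\alpha$ on some nonempty relatively open subset of $\mathcal N$. The power function is real analytic, and $\mathcal N\setminus\{0\}\cong S^{d-1}\times S^{d-1}\times(0,\infty)$ is connected. Hence a similar test has $\mathbb E_q\phi=\alpha$ on all of $\mathcal N$.

## 3 On the Geometry of Similar Tests

**The horizon.** Let $\phi$ be closed-form. Let $\mathcal B$ be the intersection of the closures of $R$ and $\{P\ne0\}\setminus R$, which is where the decision switches. The *horizon* of the test is
$$\mathcal C\equiv\{y:\ s_kx_k\to y\ \text{ for some }x_k\in\mathcal B,\ s_k\downarrow0\}.$$

**Lemma NH (Null in the Horizon).** *Let $\phi$ be closed-form of degree at most $D$.*

1. *$\mathcal C$ is a closed semialgebraic cone, contained in the zero set of a nonzero homogeneous polynomial $P_0$ of degree at most $D$.*
2. *Near any point outside $\mathcal C$, the function $y\mapsto\mathbf 1_R(y/s)$ equals one constant almost everywhere, for all small $s>0$.*
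3. *If $\phi$ is similar, then $\mathcal N\subset\mathcal C$.*

*Proof.* See Appendix A.2.

**Reflection.** A *sheet* is a semialgebraic real-analytic submanifold of $\mathbb R^p$ of dimension $p-1$. The tangent hyperplane to $\mathcal N$ at $q\ne0$ is $T_q\equiv(Kq)^\perp$.

**Theorem MP (Mirror Principle).** *Let $\phi$ be closed-form and similar, and let $\mathcal M\subset\mathcal C$ be a sheet. Let $y\in\mathcal M$ and $q\in\mathcal N$ satisfy $0<|y-q|<|q|$ and $y\notin T_q$. Suppose $y$ is a nondegenerate critical point of $|\cdot-q|^2$ on $\mathcal M$. Then the reflection $y^*$ of $y$ in $T_q$ belongs to $\mathcal C$.*

*Proof.* See Appendices A.3 and A.4.

To see the idea, move the null mean out along $q/s$ as $s\downarrow0$. The boundary near $y/s$ contributes a term of exponential order $\exp(-|y-q|^2/2s^2)$ to the rejection probability. For a closed-form test, larger terms cannot absorb this contribution. For a nonrandomized test, it cannot cancel itself. Another part of the boundary must therefore lie at the same distance from $q$, and must keep doing so as $q$ moves in $\mathcal N$. Only the mirror image does that.

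**Repeated reflection.** Let $E$ be the plane spanned by the coordinate vectors $e_d$ and $e_{d+1}$. Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind. For $l\notin\{d,d+1\}$, put
$$c_l\equiv\frac{\kappa_d+\kappa_{d+1}-2\kappa_l}{\kappa_d-\kappa_{d+1}},\qquad \Delta_{jl}\equiv U_j(\varrho)T_j(c_l)-U_{j-1}(\varrho)T_{j+1}(c_l).$$
Call $\beta_0$ *$D$-resonant* if $\sin k\vartheta=0$ for some $1\le k\le2D$, or if $\Delta_{jl}=0$ for some $l$ and some $1\le j\le D$.

**Lemma MS (Mirror Sheets).** *Suppose $\beta_0$ is not $D$-resonant. Then the horizon of any closed-form similar test contains sheets $\mathcal M_0,\dots,\mathcal M_D$ that cross $E$ transversally at unit vectors $y_0,\dots,y_D$, no two of which are parallel.*

*Proof.* See Appendix A.5.

## 4 Exact Inference on the TSLS Estimand in Closed Form

**The main result.**

**Theorem NC (No Closed Form).** *Fix $d\ge2$ and positive definite $\Sigma$ and $\Sigma_{ZZ}$.*

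1. *If a closed-form test of degree at most $D$ is similar at some level $\alpha\in(0,1)$, then $\beta_0$ is $D$-resonant.*
2. *For each $D$, only finitely many $\beta_0$ are $D$-resonant. Hence, outside a countable set $\mathcal E$ of null values, no closed-form test is similar at any level in $(0,1)$.*
3. *Under eigenvalue homogeneity, $\beta_0\notin\mathcal E$ whenever $\arccos(\varrho)/\pi$ is irrational.*

*Proof.* See Appendix A.6.

**Corollary PV (Pivots, Bias and Coverage).**

1. *Let $\beta_0\notin\mathcal E$ and let $T$ be a semialgebraic statistic. If $\mathbb P(T>c)$ is constant on an open part of the null for some $c$, the constant is $0$ or $1$. In particular, every semialgebraic pivot is almost surely constant.*
2. *For $\beta_0\notin\mathcal E$, every closed-form test of size $\alpha$ is biased.*
3. *Suppose a confidence set has a semialgebraic graph in $(\hat\tau,\beta_0)$. For all but finitely many $\beta_0$, its coverage differs from $1-\alpha$ on an open dense subset of $\{\tau:\beta=\beta_0\}$.*

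*Proof.* See Appendix A.6.

**The remaining null values.** Resonant values can also be excluded if the test must broadly agree with the likelihood ratio. The next result needs only one reflection.

**Proposition FA (Far Acceptance).** *Suppose $K^2$ is not a multiple of the identity. Then, for every $c$, each closed-form similar test accepts on a subset of $\{\mathrm{LR}>c\}$ of positive measure.*

*Proof.* See Appendix A.7.

The excluded case is eigenvalue homogeneity with $\varrho=0$. It requires $\operatorname{tr}\Lambda(\beta_0)=0$, so it arises for at most one $\beta_0$. It is covered by an elementary bound that holds for all tests.

**Proposition NR (Near Rejection).** *Assume eigenvalue homogeneity. If a similar test, closed-form or not, vanishes on $\{\mathrm{LR}<c\}$, then $c\le\varrho^2\chi^2_{d,1-\alpha}$.*

*Proof.* See Appendix A.8.

Together, the two propositions give a statement with no exceptional values.

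**Corollary EV (Every Null Value).** *For every $\beta_0$ and all $0<c_1\le c_2$, no closed-form test that accepts when $\mathrm{LR}<c_1$ and rejects when $\mathrm{LR}>c_2$ is similar.*

**What cannot be relaxed.** Some exceptional set is needed in Theorem NC, and the hypothesis of Proposition FA cannot be dropped, even at the 5% level.

**Proposition EX (An Exact Test at $\varrho=0$).** *Assume eigenvalue homogeneity, $\varrho=0$, $d$ odd, and $\alpha=1/m$ for an integer $m\ge2$. There is a similar test with a semialgebraic rejection region that rejects whenever $\mathrm{LR}$ exceeds a constant.*

*Proof.* See Appendix A.9.

Nonrandomization is also needed. Let $\varphi$ be the standard normal density on $\mathbb R^p$ and let $h(x)=(1-|x|^2)_+^3$. For small $\epsilon>0$, Wijsman's construction
$$\phi=\alpha+\epsilon\,\varphi^{-1}\sum_j\kappa_j\partial_j^2(\varphi h)$$
gives a semialgebraic randomized test. Integration by parts shows that its power is $\alpha+\epsilon\,(q'Kq)\,\mathbb E_qh$, so it is similar.

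## 5 Conclusion

With two or more instruments and heterogeneous effects, the TSLS estimand has no nonconstant semialgebraic pivot in the Gaussian limit experiment, apart from at most countably many null values. At all other null values, every valid closed-form test is strictly conservative on an open dense part of the null. The failure of existing statistics to be pivotal is thus a feature of the problem itself.

Moreira's (2003) device of conditioning on a statistic that is sufficient under the null is also unavailable. Since $\mathcal N$ spans $\mathbb R^p$, the minimal such statistic is $Q$.

We have not determined whether resonant values other than those in Proposition EX admit closed-form similar tests at conventional levels, nor how close to similar a test of a given degree can be.

## A Proofs

### A.1 Results used

We use standard semialgebraic geometry (Bochnak, Coste and Roy, 1998). In particular, a semialgebraic surjection has a semialgebraic section, and a semialgebraic map on a manifold is smooth on an open dense set. A *unit* is a nonvanishing analytic function. The letter $C$ denotes constants independent of $s$.

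**(R1) Resolution** (Hironaka, 1964). For a nonzero polynomial $F$ on $\mathbb R^n$, there is a proper algebraic map $\pi:M\to\mathbb R^n$ from a nonsingular real algebraic variety that is an isomorphism over $\{F\ne0\}$. In suitable local analytic coordinates, $F\circ\pi$ and $\det d\pi$ are both units times monomials.

**(R2) Puiseux's theorem with parameters** (see Parusiński and Rond, 2012). Consider a monic polynomial with coefficients analytic in $(y',s)$. If its discriminant is a unit times a power of $s$, its roots are analytic in $(y',s^{1/N})$ for some integer $N$.

**(R3) Constructible functions.** These are the finite sums of products of globally subanalytic functions and logarithms of positive globally subanalytic functions. They include the semialgebraic functions. If a constructible function is integrable in some of its variables, the integral is constructible in the others (Cluckers and Miller, 2011).

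Let $G(\zeta,s)$ be constructible on $I\times(0,s_0)$, with $I$ an interval. By the preparation theorem of Lion and Rolin (1997), on some subinterval $I'$ and for small $s$,
$$G(\zeta,s)=s^{-b}\sum_{l=0}^{l_0}G_l(\zeta,s^{1/N})(\log s)^l,\tag{1}$$
with each $G_l$ analytic near $\overline{I'}\times\{0\}$.

**(R4) Cross theorem** (Siciak, 1969; Jarnicki and Pflug, 2011). For $k=1,2$, let $\Omega_k\subset\mathbb C$ be a bounded domain or a half-plane, containing an open real interval $I_k$. Let $\omega_k$ be the relative extremal function of $I_k$ in $\Omega_k$: the regularized supremum of the subharmonic functions that are at most $1$ on $\Omega_k$ and at most $0$ on $I_k$. A bounded, separately holomorphic function on $(I_1\times\Omega_2)\cup(\Omega_1\times I_2)$ extends holomorphically, with the same bound, to $\{\omega_1+\omega_2<1\}$.

**(R5) Cutoffs** (Hörmander, 1990, Sections 1.4 and 8.6). A finite open cover of a compact set admits, for each $k\ge1$, a partition of unity with supports in fixed compact sets whose derivatives of order $j\le k$ are bounded by $(Ck)^j$. Products and analytic pull-backs obey the same kind of bound. If $\chi$ is such a cutoff and $\mathcal X$ is a first-order differential operator with analytic coefficients, then $|\mathcal X^k\chi|\le C^{k+1}k^k$.

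### A.2 Proof of Lemma NH

The set $\mathcal C$ is the slice at $s=0$ of the closure of $\{(y,s):s>0,\ y/s\in\mathcal B\}$. It is therefore closed and semialgebraic, and it is clearly a cone. Put
$$\tilde P(y,s)\equiv s^{\deg P}P(y/s),\qquad P_0(y)\equiv\tilde P(y,0).$$
Since $P$ vanishes on $\mathcal B$, $P_0$ vanishes on $\mathcal C$. This proves part 1.

If $y\notin\mathcal C$, there are a ball $O$ about $y$ and $s_0>0$ such that the connected open set $\bigcup_{s<s_0}O/s$ misses $\mathcal B$. Off $\mathcal B$, the function $\mathbf 1_R$ is locally constant almost everywhere. This proves part 2.

If $q\in\mathcal N\setminus\mathcal C$ and $q\neq0$, part 2 shows that $\mathbb E_{q/s}\phi$ tends to $0$ or $1$. This contradicts similarity. Since $\mathcal C$ is closed, part 3 follows. ∎

### A.3 Two analytic lemmas

Write $z\equiv s^{-2}$. We regard functions of $s$ as functions of $z$ when convenient.

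**Lemma CT (Continuation).** *Let $\Omega\subset\mathbb C$ be a bounded domain. Let $G(\zeta,s)$ be bounded on $\Omega\times(0,s_0)$ and holomorphic in $\zeta$. Suppose that on some real interval in $\Omega$ it agrees, for each $s$ and almost every $\zeta$, with a constructible function. Then for each open $\Omega'\Subset\Omega$ there is $z_0$ such that $G$ extends holomorphically to $\Omega'\times\{|z|>z_0,\ |\arg z|<\pi\}$, with $|G|\le|z|^C$.*

*Proof.* On a subinterval $I'$, identity (1) holds everywhere, because both sides are continuous in $\zeta$. Put $t=\log z$. For suitable $C$ and $t_0$, (1) shows that $e^{-Ct}G$ is holomorphic in $t$ on $\{\operatorname{Re}t>t_0\}$ and bounded there, uniformly in $\zeta\in I'$. For real $t>t_0$, it is bounded and holomorphic in $\zeta\in\Omega$.

Apply (R4) with $I_2=(t_0,\infty)$, for which $\omega_2(t)=\frac2\pi|\arg(t-t_0)|$. This tends to zero as $\operatorname{Re}t\to\infty$ with $|\operatorname{Im}t|<\pi$. On the other hand, $\omega_1$ is bounded away from $1$ on $\Omega'$. ∎

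The next lemma says that exact cancellation survives when the integrand is continued around a singularity. Fix $0<\varepsilon<u_0$ and $\bar u\ge u_0+\varepsilon$. Put
$$u_1=u_0-\tfrac34\varepsilon,\qquad u_2=u_0-\tfrac12\varepsilon,\qquad u_3=u_0+\tfrac12\varepsilon,$$
and let $\Omega$ be the slit disc $\{|u-u_0|<\varepsilon\}\setminus[u_0-\varepsilon/4,\infty)$. Let $L\subset\Omega$ be the polygonal path from $u_1$ to $u_2$ to $u_3+i\varepsilon/2$.

**Lemma BT (Borel Transform).** *Let $v(u,s)$ be bounded and constructible on $[0,\bar u]\times(0,s_0)$. Suppose that*
$$\int_0^ae^{-zu}v(u,s)\,du=O(e^{-za})\quad\text{as }s\downarrow0,\quad\text{for every }a\le\bar u.\tag{2}$$
*Let $v^-(u,s)$ be bounded, holomorphic in $u\in\Omega$, and equal to $v(u,s)$ for almost every real $u\in\Omega$, for each $s$. Then*
$$I(z)\equiv\int_0^{u_1}e^{-zu}v\,du+\int_Le^{-zu}v^-\,du=O(z^Ce^{-zu_3}).$$

*Proof.* **A polynomial bound.** Fix $a\in(u_0-\varepsilon,u_1)$ and let
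$$G(\zeta,s)=\int_0^a\frac{v(u,s)}{\zeta-u}\,du.$$
By (R3), Lemma CT applies to $G$ on a large disc with a small closed neighbourhood of $[0,a]$ removed. It also applies to $v^-$. Cauchy's formula gives
$$W(z)\equiv e^{zu_1}\int_0^{u_1}e^{-zu}v\,du=\frac1{2\pi i}\oint e^{z(u_1-\zeta)}G\,d\zeta+\int_a^{u_1}e^{z(u_1-u)}v^-\,du,$$
where the contour surrounds $[0,a]$ so closely that $|\arg(u_1-\zeta)|\le\pi/4$ on it.

So $W$ extends holomorphically to $\{|z|>z_0,\ |\arg z|<\pi\}$ with at most exponential growth. It is polynomially bounded where $|\arg z|\ge3\pi/4$. By (2), it is bounded on the positive axis. The Phragmén–Lindelöf theorem, applied to the two sectors of opening $3\pi/4$, shows that $W$ is polynomially bounded throughout.

**Laplace inversion.** Choose $C$ so that $z^{-C}W$ and $z^{-C}v^-$ are $O(|z|^{-2})$, uniformly for $u$ near $L$. Invert their Laplace transforms along the two rays leaving $2z_0$ at angles $\pm3\pi/4$. For large real $z$,
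$$z^{-C}W(z)=\int_0^\infty e^{-zt}b_0(t)\,dt,\qquad z^{-C}v^-(u,z)=\int_0^\infty e^{-zt}b(u,t)\,dt.$$
Here $b_0$ and $b$ are holomorphic for $|\arg t|<\pi/4$ and $u$ near $L$, and they are $O(e^{2z_0|t|})$.

Extend $L$ horizontally to $+\infty$ and call the result $\bar L$. All its chords have slope between $0$ and $1/2$. So we may deform the $t$-integrals to translates of $\bar L$. Fubini's theorem then gives
$$z^{-C}I(z)=\int_{\bar L}e^{-zw}H(w)\,dw,\qquad H(w)\equiv b_0(w-u_1)+\int_{u\in L,\ u\text{ before }w}b(u,w-u)\,du.\tag{3}$$
Near each point of $L$ other than its endpoints, $H$ is the restriction of a holomorphic function. To see this, replace the last part of the path of integration by the segment from a fixed, slightly earlier point to $w$.

**Unique continuation.** Applying (2) at $u_2$ gives $I(z)=O(e^{-zu_2})$. By (3), the entire function
$$\int_{u_1}^{u_2}e^{z(u_2-w)}H(w)\,dw$$
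is then bounded on the positive axis. It has exponential type and is bounded on the closed left half-plane. By Phragmén–Lindelöf and Liouville it is constant, and it tends to zero as $z\to-\infty$.

Hence $H=0$ on $(u_1,u_2)$, and by analyticity $H=0$ along $L$. Only the horizontal part of $\bar L$ remains in (3), and there $\operatorname{Re}w\ge u_3$. ∎

### A.4 Proof of Theorem MP

Suppose $y^*\notin\mathcal C$. We may take $P$ to be squarefree. Put $f_s(x)\equiv\mathbf 1_R(x/s)-\alpha$.

**Step 1: Regular points of the sheet.** Use local analytic coordinates $(y',y_p)$ in which $\mathcal M=\{y_p=0\}$. Near each point of an open dense subset of $\mathcal M$, $P_0$ is a unit times a power of $y_p$. By Weierstrass preparation, $\tilde P$ is there a unit times a monic polynomial in $y_p$, whose roots all vanish at $s=0$.

The discriminant of this polynomial is not identically zero, because $\tilde P$ is squarefree. Near each point of a smaller open dense subset, it is therefore a unit times a power of $s$. Call these points *regular*.

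Near a regular point, (R2) shows that the roots are analytic in $(y',s^{1/N})$. Their differences divide the discriminant, so each difference is a unit times a power of $s$. In particular, for real $y'$ and $s>0$, each root is always real or never real. The function $f_s$ is constant between consecutive real roots. It jumps across at least one of them, because the point lies in $\mathcal C$.

**Step 2: Choice of the null point.** By nondegeneracy, the critical point $y$ extends to an analytic semialgebraic function $y(q)$ of nearby $q$. This map is a submersion whose fibres are the normal lines of $\mathcal M$. Since $y-q\notin T_q$, its restriction to $\mathcal N$ is a local diffeomorphism onto $\mathcal M$.

So there is a nonempty open semialgebraic $O\subset\mathcal N$ on which the hypotheses of the theorem hold, $y(q)$ is regular, and $y^*(q)\notin\mathcal C$.

Apply (R1) to $s\tilde P(x,s)$ and write $\pi=(\pi_x,\pi_s)$. Divide $\{\pi_s=0\}$ into strata according to the number of local branches of $\{(s\tilde P)\circ\pi=0\}$ through a point. There are finitely many strata, and each is a semialgebraic manifold.

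Call a point $w$ of $\{\pi_s=0\}$ a *rival* for $q$ if

- $\pi_x(w)\in\mathcal C\setminus\{y(q)\}$,
- $|\pi_x(w)-q|=|y(q)-q|$, and
- $w$ is a critical point of $|\pi_x-q|^2$ on its stratum.

Suppose every $q\in O$ had a rival. On some open subset of $O$ we could then choose rivals $w(q)$ smoothly and within one stratum. Differentiate
$$|\pi_x(w(q))-q|^2=|y(q)-q|^2$$
along $\mathcal N$. The terms containing $dw$ and $dy$ vanish by criticality. So $\pi_x(w)-q$ and $y(q)-q$ have the same projection on $T_q$, as well as the same length. This forces $\pi_x(w)\in\{y(q),y^*(q)\}$, and both are excluded.

We may therefore fix $q\in O$ with no rival. Write $y=y(q)$, $u(x)=|x-q|^2/2$ and $u_0=u(y)$. Fix $\bar u\in(u_0,|q|^2/2)$.

The image of the measure $f_s\,dx$ under $u$ has density
$$v(u,s)=(2u)^{d-1}\int_{S^{p-1}}f_s\big(q+\sqrt{2u}\,\omega\big)\,d\omega .$$
This is bounded for $u\le\bar u$, and it is constructible by (R3).

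Similarity at $q/s$ says that $\int(\phi(x/s)-\alpha)e^{-zu(x)}dx=0$. The closed ball $\{u\le\bar u\}$ misses the origin, so for small $s$ we have $\phi(x/s)-\alpha=f_s(x)$ almost everywhere on it. The integral over $\{u>a\}$ is $O(e^{-za})$. Hence (2) holds.

**Step 3: A local model.** The gradient of $u$ at $y$ is nonzero and normal to $\mathcal M$. So $(y',u)$ are analytic coordinates near $y$. By Step 1, $f_s$ jumps across graphs $u=g_j(y',s)$ with
$$g_1<\dots<g_J,\qquad J\ge1.$$
These functions are analytic in $(y',s^{1/N})$, and each equals $u|_{\mathcal M}$ at $s=0$. Each gap $g_{j+1}-g_j$ is $s^{b_j}$ times a positive unit.

If $J$ is odd, add the graph $g_{J+1}=g_J+\eta$, with $b_J=0$ and a constant $\eta>0$ chosen below. The indicator $\mathbf 1_R$ alternates between $0$ and $1$. So, on a neighbourhood of $y$ that does not depend on small $s$,
$$f_s=\text{constant}\pm\sum_{j\text{ odd}}\mathbf 1\{g_j<u<g_{j+1}\},\tag{4}$$
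with *one sign for all the bands*.

Slice each band by the graphs $g_{jt}=(1-t)g_j+tg_{j+1}$, $0\le t\le1$. The analytic Morse lemma gives coordinates $\xi=(\xi_+,\xi_-)\in\mathbb R^{m_+}\times\mathbb R^{m_-}$ on each slice, depending analytically on $(t,s^{1/N})$, in which
$$g_{jt}=\lambda_{jt}(s)+|\xi_+|^2-|\xi_-|^2 .$$
The signature $(m_+,m_-)$ is that of $u|_{\mathcal M}$ at $y$, and $m_++m_-=2d-1$. The critical values satisfy
$$u_0-o(1)\le\lambda_{jt}(s)\le u_0+t\eta+o(1).\tag{5}$$
Lebesgue measure on band $j$ is $s^{b_j}\rho_{jt}(\xi,s)\,d\xi\,dt$, with $\rho_{jt}$ a positive unit.

Take a small radius $r$ for the Morse coordinates. It can be chosen independently of small $\eta$, since $\eta$ only adds a constant to $g_J$. Set $\eta=r^2/8$. Let $\mu_s$ be Lebesgue measure on the parts $\{|\xi|\le r\}$ of the bands, with the sign in (4). Then $f_s\,dx-\mu_s$ is a constant multiple of Lebesgue measure on a fixed neighbourhood $\mathcal U$ of $y$.

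**Step 4: The remainder is uniformly analytic.** We claim that, for smooth $\psi$ supported in a fixed small interval about $u_0$, for all $k\ge1$ and all small $s$,
$$\Big|\int\psi^{(k)}(u)\,(f_s\,dx-d\mu_s)\Big|\le C^{k+1}k^k\sup|\psi|.\tag{6}$$

Split the integral using the cutoffs of (R5), one of which is supported in $\mathcal U$ and equals $1$ near $y$. For each piece, it suffices to find an analytic vector field $X$ such that $Xu=1$, $X$ is tangent to all jumps and boundaries, and $X$ has analytic divergence, all uniformly in $s$ and $t$. Indeed, $\psi^{(k)}(u)=X^k\psi(u)$. So $k$ integrations by parts and (R5) give (6), because the measures have bounded mass. There are three cases.

*(a) In $\mathcal U$, and near points of the sphere $\{u=u_0\}$ outside $\mathcal C$.* In $\mathcal U$ the measure $f_s\,dx-\mu_s$ has constant density. Near the other points $f_s\,dx$ does, by Lemma NH. Take $X=\nabla u/|\nabla u|^2$.

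*(b) For $f_s\,dx$ near the points of $\mathcal C\cap\{u=u_0\}$ away from $y$.* Work on $M$. Since $\pi$ is proper, finitely many charts centred over these points at $s=0$ suffice. In such a chart, $(s\tilde P)\circ\pi$ is a unit times a monomial in $w_1,\dots,w_n$, and the stratum is $\{w_1=\dots=w_n=0\}$.

After absorbing a unit into one coordinate, $\pi_s$ is, up to sign, a monomial in these variables. The determinant $\det d\pi$ is a unit times such a monomial.

There is no rival, so $\partial_{w_l}(u\circ\pi_x)\ne0$ at the centre for some $l>n$. Take
$$X=\frac{\partial_{w_l}}{\partial_{w_l}(u\circ\pi_x)}.$$
This field preserves $w_1,\dots,w_n$. It therefore preserves $\pi_s$ and the orthants on which the pulled-back $f_s$ is constant. Its divergence with respect to $dx\,ds=|\det d\pi|\,dw$ is analytic. Because $X\pi_s=0$, this is also its divergence with respect to $dx$ on each fibre $\{\pi_s=s\}$.

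*(c) For $\mu_s$ away from $y$.* Work on each slice. When $u$ is close to $u_0$ and the point is away from $y$, $\xi$ is bounded away from $0$, so $g_{jt}$ has no critical point there. On the boundary $\{|\xi|=r\}$, the only possible critical values are $\lambda_{jt}\pm r^2$. By (5), these are bounded away from $u_0$. So the required fields exist, and they can be taken tangent to that boundary.

This proves (6). The derivative bounds imply that the image of $f_s\,dx-\mu_s$ under $u$ has a density that extends holomorphically to a fixed disc about $u_0$, with a bound independent of $s$.

**Step 5: The singular part.** Exactly one of $m_+$ and $m_-$ is even. Suppose first that $m_-$ is even and positive. Averaging $\rho_{jt}$ over rotations of $\xi_+$ and $\xi_-$ gives a function $\bar\rho(|\xi_+|^2,|\xi_-|^2)$. For $r$ small, $\bar\rho$ is holomorphic on the polydisc of radius $2r^2$, and $\bar\rho/\bar\rho(0,0)$ is close to $1$ there.

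For $|h|<r^2/2$, the density of $|\xi_+|^2-|\xi_-|^2$ at $h$ is a positive constant times
$$\int_{\max(h,0)}^{(r^2+h)/2}\bar\rho(a,a-h)\,a^{m_+/2-1}(a-h)^{m_-/2-1}\,da .$$
The same integral taken from $0$ is holomorphic in $h$, because $m_-/2-1$ is a nonnegative integer. The difference between the two is
$$-h_+^{\,d-3/2}\int_0^1\bar\rho\big(hb,h(b-1)\big)\,b^{m_+/2-1}(b-1)^{m_-/2-1}\,db .$$
The last integral is holomorphic in $h$. For real $h$ it is bounded away from zero, with a sign that depends only on $m_-$.

If $m_-=0$, the density is a positive constant times $h_+^{d-3/2}\bar\rho(h)$. If $m_+$ is even, exchange $\xi_+$ with $\xi_-$ and replace $h$ by $-h$.

Combining this with Step 4, there are $\varepsilon\in(0,\eta]$ and $\sigma\in\{\pm1\}$ such that, for small $s$ and almost every real $u$ with $|u-u_0|<\varepsilon$,
$$v(u,s)=v_0(u,s)+\sum_{j\text{ odd}}s^{b_j}\int_0^1A_{jt}(u,s)\,\big[\sigma(u-\lambda_{jt}(s))\big]_+^{\,d-3/2}\,dt.\tag{7}$$
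Here $v_0$ and the $A_{jt}$ are holomorphic and uniformly bounded on $|u-u_0|<\varepsilon$. For real $u$, the $A_{jt}$ all have the same sign and are bounded away from zero. Shrink $\varepsilon$ so that $\varepsilon<u_0$ and $u_0+\varepsilon\le\bar u$.

**Step 6: Contradiction.** Let $v^-$ be the continuation of (7) from the left to the slit disc $\Omega$. For $\sigma=1$ it is $v_0$. For $\sigma=-1$, replace each positive part by the principal branch of $(\lambda_{jt}-u)^{d-3/2}$. By (5), Lemma BT applies for small $s$.

Deform $L$ to the upper edge of $[u_1,u_3]$ followed by a vertical segment. The vertical segment contributes $O(e^{-zu_3})$. Comparing Lemma BT with (2) at $a=u_3$ gives
$$\int_{u_1}^{u_3}e^{-zu}\big[v(u,s)-v^-(u+i0,s)\big]du=O\big(z^Ce^{-z(u_0+\varepsilon/2)}\big).\tag{8}$$

For either value of $\sigma$, the bracket is a fixed constant of modulus one times
$$\sum_{j\text{ odd}}s^{b_j}\int_0^1|A_{jt}(u,s)|\,(u-\lambda_{jt}(s))_+^{\,d-3/2}\,dt\ \ge\ 0 .$$
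Keep only $j=1$, $t\le\varepsilon/(32\eta)$ and $u\in[u_0+\varepsilon/8,u_0+\varepsilon/4]$. There $u-\lambda_{1t}\ge\varepsilon/16$, by (5). So the left side of (8) has modulus at least $C^{-1}s^{b_1}e^{-z(u_0+\varepsilon/4)}$. This contradicts (8) as $s\downarrow0$. ∎

### A.5 Proof of Lemma MS

**The planar orbit.** Rescale $K$ so that $\kappa_d-\kappa_{d+1}=2$. Then $\kappa_d=\varrho+1$, $\kappa_{d+1}=\varrho-1$ and $c_l=\varrho-\kappa_l$. No eigenvalue lies strictly between $\kappa_{d+1}$ and $\kappa_d$, so $|c_l|\ge1$.

The two lines of $\mathcal N\cap E$ are spanned alternately by the unit vectors
$$a_j\equiv(-1)^j\sin(\vartheta/2)\,e_d+\cos(\vartheta/2)\,e_{d+1},\qquad\text{which satisfy}\qquad Ka_j=\varrho a_j-a_{j+1}.$$
Let $y_0=a_0$, and let $y_{j+1}$ be the reflection of $y_j$ in the line $\mathbb Ra_{j+1}$. Then $y_j$ makes the angle $(-1)^j(2j+1)\vartheta/2$ with $e_{d+1}$, and
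$$y_j=U_j(\varrho)\,a_j-U_{j-1}(\varrho)\,a_{j+1}.\tag{9}$$
Since $\sin k\vartheta\ne0$ for $k\le2D$, no two of $y_0,\dots,y_D$ are parallel.

For $j<D$, the line in $E$ through $y_j$ and perpendicular to it meets $\mathcal N$ transversally at
$$q_{j+1}=\frac{a_{j+1}}{\cos((j+1)\vartheta)}.$$
Moreover, $0<|y_j-q_{j+1}|<|q_{j+1}|$. Both facts use $\sin(2(j+1)\vartheta)\ne0$.

**Nearby orbits.** For $\omega\in\mathcal N$ near $a_0$, put $y_0(\omega)=\omega$ and $n_0(\omega)=K\omega/|K\omega|$. Let $q_{j+1}(\omega)$ be the point near $q_{j+1}$ where $y_j(\omega)+\mathbb Rn_j(\omega)$ meets $\mathcal N$. Let $y_{j+1}(\omega)$ and $n_{j+1}(\omega)$ be the reflections of $y_j(\omega)$ and $n_j(\omega)$ in the tangent hyperplane at that point. All these maps are analytic and semialgebraic.

Write $y_j=q_{j+1}+tn_j$, so that $y_{j+1}=q_{j+1}+tn_{j+1}$. Since $n_{j+1}-n_j$ is normal to $\mathcal N$,
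$$n_{j+1}'dy_{j+1}=n_{j+1}'dq_{j+1}+dt=n_j'dq_{j+1}+dt=n_j'dy_j .$$
This vanishes for $j=0$, and hence for all $j$. So if $y_j(\cdot)$ is an immersion, its image is a sheet $\mathcal M_j$ with normal $n_j$.

Suppose that $q_{j+1}(\cdot)$ is also an immersion. Then the differential of the normal map $(\omega,t)\mapsto y_j-tn_j$ at the preimage of $q_{j+1}$ is onto, since its range contains both $T_{q_{j+1}}$ and $n_j$. This says that $q_{j+1}$ is not a focal point of $\mathcal M_j$. Equivalently, $y_j$ is a nondegenerate critical point of the squared distance from $q_{j+1}$.

**The differentials.** The tangent space of $\mathcal N$ at $a_0$ is spanned by $a_0$ and the $e_l$, $l\notin\{d,d+1\}$. By homogeneity, $dy_j(a_0)=y_j$ and $dq_j(a_0)=q_j$.

Fix $l$. All the maps commute with changing the sign of coordinate $l$. So, in the direction $e_l$, their derivatives are multiples of $e_l$, and their inner products have derivative zero. Define a linear form $\ell_j$ on $E$ by
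$$dy_j(e_l)=\ell_j(y_j)e_l,\qquad dn_j(e_l)=\ell_j(n_j)e_l.$$
For $j\ge1$, the point $q_j$ lies on two consecutive lines, so $dq_j(e_l)=\ell_{j-1}(q_j)e_l=\ell_j(q_j)e_l$. Put $h_j=\ell_j(a_j)$ and $h_{j+1}=\ell_j(a_{j+1})$. These definitions are consistent.

Differentiating the reflection $x^*=x-2(x'Kq_j)Kq_j/|Kq_j|^2$ gives
$$\ell_j(x^*)=\ell_{j-1}(x)-2\,\frac{x'Kq_j}{|Kq_j|^2}\,\kappa_l\,\ell_j(q_j).$$
This holds for $x=y_{j-1}$ and $x=n_{j-1}$, and hence for all $x\in E$. Taking $x=Ka_j$ yields
$$(\ell_j+\ell_{j-1})(Ka_j)=2\kappa_lh_j,\qquad\text{that is,}\qquad h_{j+1}+h_{j-1}=2c_lh_j .$$
We have $h_0=1$, and $\ell_0(Ka_0)=\kappa_l$ gives $h_1=c_l$. So $h_j=T_j(c_l)$.

Since $|c_l|\ge1$, no $h_j$ vanishes, and each $q_j(\cdot)$ is an immersion. By (9), $\ell_j(y_j)=\Delta_{jl}\ne0$, so each $y_j(\cdot)$ is an immersion as well.

**Induction.** Lemma NH gives $\mathcal M_0\subset\mathcal C$. If $\mathcal M_j\subset\mathcal C$ and $j<D$, Theorem MP applies to $y_j(\omega)$ and $q_{j+1}(\omega)$ for all $\omega$ near $a_0$. This gives $\mathcal M_{j+1}\subset\mathcal C$. Each $\mathcal M_j$ is transversal to $E$ at $y_j$, because $n_j\in E$. ∎

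### A.6 Proofs of Theorem NC and Corollary PV

**Part 1.** Suppose $\beta_0$ is not $D$-resonant. By Lemmas NH and MS, $P_0$ vanishes on $\mathcal M_0,\dots,\mathcal M_D$. Write points as $(x,w)\in E\times E^\perp$, and let $P_*(x,w)$ be the nonzero part of $P_0$ of lowest degree in $w$.

Near $y_j$, $P_0$ is divisible by an analytic defining function $F_j$ of $\mathcal M_j$. By transversality, $F_j(x,0)$ is not identically zero. Comparing the terms of lowest degree in $w$ shows that $F_j(x,0)$ divides $P_*$. So $P_*(y_j,w)=0$ for all $w$.

The coefficients of $P_*$ are binary forms in $x$ of degree at most $D$, and they vanish on $D+1$ distinct lines. They are therefore all zero, a contradiction.

**Part 2.** The symmetric matrix $\Lambda(\beta_0)$ is affine in $\beta_0$ and never singular. By Rellich's theorem, its eigenvalues can be labelled as real-analytic functions on $\mathbb R$. Each such branch is semialgebraic and has constant sign.

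As $\beta_0\to+\infty$, $\Lambda(\beta_0)/\beta_0$ tends to a negative semidefinite matrix of rank $d$. So every positive branch becomes negligible relative to every negative branch. As $\beta_0\to-\infty$, the roles are reversed.

Substitute any positive branch for $\kappa_d$, any negative branch for $\kappa_{d+1}$, and any third branch for $\kappa_l$.

- If the third branch is negative, $(\varrho,c_l)\to(1,1)$ as $\beta_0\to-\infty$.
- If it is positive, $(\varrho,c_l)\to(-1,-1)$ as $\beta_0\to+\infty$.

In either limit, $\Delta_{jl}\to(j+1)-j=1$ and $|U_{k-1}(\varrho)|=|\sin k\vartheta/\sin\vartheta|\to k$. So $\Delta_{jl}$ and $U_{k-1}(\varrho)$ are analytic semialgebraic functions that are not identically zero, and they have finitely many zeros. There are finitely many choices of branches and indices. Let $\mathcal E$ be the union over $D$ of the $D$-resonant values.

**Part 3.** Under homogeneity, $c_l=\pm1$. The product of the two possible values of $\Delta_{jl}\sin\vartheta$ is, up to sign,
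$$\sin^2((j+1)\vartheta)-\sin^2(j\vartheta)=\sin((2j+1)\vartheta)\sin\vartheta.$$
So resonance requires $\vartheta/\pi$ to be rational.

**Corollary PV.** For the first claim, apply the theorem to $\{T>c\}$.

For the second, a test of size $\alpha$ that is not similar has rejection probability below $\alpha$ at some null point. By continuity, it does so at nearby alternatives too.

For the third, the slices of a semialgebraic set have degree at most some $D$ that does not depend on $\beta_0$, and degree is unchanged by the linear map from $\hat\tau$ to $Q$. If $\beta_0$ is not $D$-resonant, the relatively closed set on which coverage equals $1-\alpha$ therefore has empty interior. ∎

### A.7 Proof of Proposition FA

For $y\in\mathcal N\setminus\{0\}$, put $\nu(y)=y'K^3y/(2y'K^2y)$. If $\nu(y)\ne0$, the normal line to $\mathcal N$ at $y$ meets $\mathcal N$ again at $q=y-Ky/\nu$. Since $y\perp Ky$, we have $0<|y-q|<|q|$. Also $y'Kq=-|Ky|^2/\nu\ne0$, so $y\notin T_q$.

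The Hessian of $|\cdot-q|^2/2$ on $\mathcal N$ at $y$ is the form $I-K/\nu$ restricted to $(Ky)^\perp$. The direction $y$ splits off with eigenvalue $1$. So the Hessian is nondegenerate exactly when the form $K-\nu I$ is nondegenerate on $\{y,Ky\}^\perp$.

The determinant of this last form is analytic on the connected manifold $\mathcal N\setminus\{0\}$. For $y\in E$ we have $\nu=(\kappa_d+\kappa_{d+1})/2$, which is not an eigenvalue of $K$. So the determinant is nonzero there, and hence on a dense set.

Since $K^2$ is not scalar, there are $\kappa_i>0>\kappa_j$ with $\kappa_i+\kappa_j\ne0$. In their coordinate plane, the null lines make angles $\pm\theta$ with $e_j$, where $\theta\in(0,\pi/2)$ and $\theta\ne\pi/4$. For $y$ at angle $\theta$, we have $\nu\ne0$. Its image $y^*$ lies at angle $-3\theta$, so $y^*\notin\mathcal N$.

Both of these conditions are open. Perturb $y$ so that the Hessian is also nondegenerate. Lemma NH and Theorem MP then give $y^*\in\mathcal C\setminus\mathcal N$.

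So there are points of $\mathcal B$ arbitrarily far from $\mathcal N$. Every neighbourhood of such a point meets the open set $\{P\ne0\}\setminus R$, on which the test accepts outside a bounded set. ∎

### A.8 Proof of Proposition NR

Write $Q=(Q_+,Q_-)\in\mathbb R^d\times\mathbb R^d$ and $\theta=\vartheta/2$. Under homogeneity,
$$\sqrt{\mathrm{LR}}=\big|\cos\theta\,|Q_+|-\sin\theta\,|Q_-|\big|.$$
Let $V=\sin\theta\,Q_++\cos\theta\,Q_-$ and $Z=\cos\theta\,Q_+-\sin\theta\,Q_-$.

On the null subspace $\{(x\sin\theta,x\cos\theta):x\in\mathbb R^d\}$, the statistic $V$ is complete and sufficient, and $Z\sim N(0,I_d)$ is independent of it. Similarity therefore gives $\mathbb E[\phi\mid V]=\alpha$ almost everywhere.

At $V=0$ we have $\sqrt{\mathrm{LR}}=|\varrho||Z|$. Since distance is 1-Lipschitz, $\sqrt{\mathrm{LR}}\le|\varrho||Z|+|V|$ in general. Hence
$$\alpha\le\mathbb P\big(|\varrho||Z|\ge\sqrt c-|v|\big)\quad\text{for almost every }v.$$
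Let $v\to0$. ∎

### A.9 Proof of Proposition EX

By the necklace-splitting theorem (Alon, 1987), finitely many nonatomic finite measures on an interval can be divided equally among $m$ classes, each a finite union of intervals. Split $[0,\infty)$ in this way for the measures $t^ke^{-t^2/2}dt$, $0\le k\le d-1$.

Put $r_\pm=|Q_\pm|$, $x=(r_++r_-)/\sqrt2$ and $t=(r_+-r_-)/\sqrt2$, so that $t^2=\mathrm{LR}$. Reject when $|x|$ and $|t|$ lie in the same class. This region is semialgebraic. Since $x\ge|t|$, it contains every sample for which $|t|$ exceeds the last cut.

Under the null, $|q_+|=|q_-|=b$, and we may take $b>0$. The variables $r_\pm$ are independent, with density proportional to
$$r^{d-1}e^{-r^2/2}\int_{-1}^1e^{brw}(1-w^2)^{(d-3)/2}dw=\big[h(r)e^{br}+h(-r)e^{-br}\big]e^{-r^2/2}.$$
Because $d$ is odd, integration by parts shows that $h$ is a polynomial of degree $(d-1)/2$.

Changing the sign of $r_+$ or $r_-$ exchanges $|x|$ and $|t|$, which leaves the rule unchanged. So $\mathbb E_q\phi-1/m$ is proportional to
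$$\iint_{\mathbb R^2}\Big(\phi-\frac1m\Big)\,h(r_+)h(r_-)\,e^{\sqrt2\,bx-x^2/2-t^2/2}\,dt\,dx .$$
For fixed $x$, the product $h(r_+)h(r_-)$ is an even polynomial in $t$ of degree at most $d-1$. The inner integral therefore vanishes by the choice of the classes. ∎

## References

Agranovsky, M. L. and Quinto, E. T. (1996). Injectivity sets for the Radon transform over circles and complete systems of radial functions. *Journal of Functional Analysis*, 139:383–414.

Alon, N. (1987). Splitting necklaces. *Advances in Mathematics*, 63:247–253.

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics*, 20:46–63.

Bei, X. and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

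Cluckers, R. and Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Mathematical Journal*, 156:311–348.

Ding, R. and Yap, L. (2026). IV inference robust to weak identification and treatment effect heterogeneity. arXiv:2612.42488.

Elliott, G., Müller, U. K. and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica*, 83:771–811.

Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero, I and II. *Annals of Mathematics*, 79:109–326.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd edition. Springer.

Jarnicki, M. and Pflug, P. (2011). *Separately Analytic Functions*. European Mathematical Society.

Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. *Econometrica*, 70:1781–1803.

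Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

Lion, J.-M. and Rolin, J.-P. (1997). Théorème de préparation pour les fonctions logarithmico-exponentielles. *Annales de l'Institut Fourier*, 47:859–884.

McCormack, A. (2025). On the existence of unbiased hypothesis tests: An algebraic approach. arXiv:2506.08259.

Miles, C. H. and Chambaz, A. (2021). Optimal tests of the composite null hypothesis arising in mediation analysis. Working paper.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica*, 71:1027–1048.

Parusiński, A. and Rond, G. (2012). The Abhyankar–Jung theorem. *Journal of Algebra*, 365:29–41.

Pham, F. (1983). Vanishing homologies and the $n$ variable saddlepoint method. *Proceedings of Symposia in Pure Mathematics*, 40(2):319–333.

Siciak, J. (1969). Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$. *Annales Polonici Mathematici*, 22:145–171.

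Staiger, D. and Stock, J. H. (1997). Instrumental variables regression with weak instruments. *Econometrica*, 65:557–586.

van Garderen, K. J. and van Giersbergen, N. (2020). A nearly similar powerful test for mediation. Working paper.

Vestre, A. (2026). Inference on the TSLS estimand with weak instruments and treatment effect heterogeneity. arXiv:2606.07871.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Annals of Mathematical Statistics*, 29:1028–1045.
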